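# Functional Subsampling Down to the Effective Dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** Subsampling reduces the cost of fitting a functional linear model to massive data. The functional L-optimality subsampling (FLoS) theorem of Liu, You and Cao (2021) gives a normal limit for the subsample estimator and derives sampling probabilities from its variance. That variance fails when the subsample size $L$ is comparable to the degrees of freedom $d$ of the penalized spline fit. We show that, if about $d$ of the curves are drawn by volume sampling, the estimator is asymptotically normal around the full data estimator for every $L\ge(1+\epsilon)d$, and even for $L-d\ge d^{1-c_0}$. No unbiased scheme with response-free weights exists below $L=d$. The result is conditional on the data, needs only empirical moment conditions, and comes with an error bound and an explicit variance. The optimal probabilities solve a convex problem. For Gaussian curves, the absolute residual $|e_i|$ in FLoS is replaced by $(e_i^2+s^2)^{1/2}$, where $s$ solves a scalar equation.

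**Keywords:** Functional regression, Penalized B-spline, Stein's method, Volume sampling

## 1. Introduction

When a data set is too large to be fitted repeatedly, a weighted random subsample can be fitted instead. One then wants to know how far the subsample estimator is from the full data estimator, and which sampling probabilities make this distance smallest. Both questions are usually answered through a central limit theorem, so the answers are only as good as the variance in that theorem.

For scalar predictors, Ma et al. (2015, 2022) studied leverage sampling and the limiting distributions of sampling estimators. Wang et al. (2018) and Ai et al. (2021) derived optimal probabilities for generalized linear models. Wang and Xi (2026) obtained a second-order theory, and Su and Wang (2024) improved the rate by using a full data gradient. In these works the dimension is fixed or small relative to the subsample size. Dobriban and Liu (2019), Zhang et al. (2023) and Kolossov et al. (2024) have results in proportional dimension. Those results rely on projections that mix the rows, or on a distributional model for the rows.

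For functional predictors, Liu, You and Cao (2021), abbreviated LYC below, proposed the FLoS method. Yan et al. (2022) treated functional quantile regression. Vayness and Sangnier (2026) treated kernel methods whose penalty has a positive limit, so that the effective dimension stays bounded. In functional regression the dimension is often not small. LYC assume $L=o(K^2)$, where $K$ is the number of knots, and their computations include $K/L\approx0.28$.

We use a sampling scheme from randomized linear algebra. Dereziński, Warmuth and Hsu (2018, 2022) showed that adding a volume sample to independent draws makes weighted least squares exactly unbiased. Dereziński et al. (2019, 2020) developed nonuniform and regularized versions, and Niu et al. (2025) removed a related bias by correcting the weights. The scheme and its unbiasedness are therefore not new. The known guarantees for general data are upper bounds. We are not aware of a limit law, an explicit limiting variance or an optimal design for it when $L\asymp d$.

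This article provides all three.

1. We prove a normal approximation with error $O(L^{-1/2})$ for all $L\ge(1+\epsilon)d$. The constant does not depend on $n$, $K$, the smoothing parameter or $d/L$.
2. We give the variance explicitly, through the inverse covariance matrix of the sampling counts. It reduces to the FLoS variance when $d/L\to0$.
3. We find the probabilities that asymptotically minimize the integrated mean squared error (IMSE) itself, rather than a surrogate.
4. We verify our conditions for Gaussian curves, and no eigenvalue lower bound is needed.

Section 2 reviews the model and the FLoS theorem. Section 3 presents the estimator, its normal approximation and the optimal probabilities. Section 4 treats Gaussian predictors, and Section 5 concludes. The proofs are in the Appendix.

## 2. Preliminary

### 2.1. Functional Linear Model

We consider the centered model
$$y_i=\int_0^1x_i(t)\beta(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n.$$
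Let $N(t)$ be the vector of $K'=K+p+1$ B-splines of degree $p$. Put $N_i=\int x_i(t)N(t)\,dt$, and let $N$ be the matrix with rows $N_i^T$. The roughness penalty matrix is $D_q=\int N^{(q)}(t)N^{(q)}(t)^Tdt$.

### 2.2. Estimating $\beta(t)$ from Full Data

Let $\lambda\ge0$, and suppose that $H=N^TN+\lambda D_q$ is invertible. The full data estimator is $\widehat\beta(t)=N(t)^T\widehat c$, where $\widehat c=H^{-1}N^Ty$. We write
$$e=y-N\widehat c,\qquad S=NH^{-1}N^T,\qquad h_i=S_{ii},\qquad d=\operatorname{tr}S,\qquad a(t)=NH^{-1}N(t).$$
These are the residuals, the smoother matrix, the leverages, the degrees of freedom and the weights in $\widehat\beta(t)=a(t)^Ty$.

Products and powers of vectors are entrywise. The Euclidean norm is $|\cdot|$, and $\|g\|_{n,r}=(n^{-1}\sum_i|g_i|^r)^{1/r}$. Except in Remark 1 and Proposition 1, the data are fixed and all randomness comes from subsampling.

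### 2.3. Asymptotic Results for FLoS

LYC make $L$ independent draws with probabilities $p_i$ and use inverse probability weights. Their Theorems 3–5 state that the error relative to $\widehat\beta(t)$ is asymptotically normal, with variance
$$\sigma_0^2(t)=\sum_{i=1}^n\frac{a_i(t)^2e_i^2}{\pi_i},\qquad \pi_i=Lp_i. \tag{1}$$
They also show that $p_i\propto|e_i||N_i|$ minimizes a trace surrogate for the IMSE.

**Remark 1.** Two points call for a new theorem.

First, LYC require the smallest eigenvalue of $N^TN/n$ to exceed a multiple of $1/K$. For their knots, the Cauchy–Schwarz inequality gives $|N_i|^2=O(K^{-1})\int x_i^2$. That eigenvalue is therefore $O_p(K^{-2})$, and the requirement cannot hold.

Second, (1) is not correct throughout the range $L=o(K^2)$. Take Gaussian curves, $N(0,\sigma_\varepsilon^2)$ errors, a spline $\beta$, $\lambda=0$, $p_i=1/n$, $K=O(n^{1/4})$ and $K'/L\to\gamma\in(0,1)$. With probability tending to one, no index is repeated. Given the sampled curves, the estimator is then normal with variance $V/\chi^2_{L-K'+1}$, where $V=\sigma_\varepsilon^2N(t)^T(EN_1N_1^T)^{-1}N(t)$. The full data error is negligible, and $\sigma_0^2(t)\sim V/L$. Thus the standardized error converges to $N\{0,1/(1-\gamma)\}$.

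## 3. The Volume-Augmented FLoS Method

### 3.1. Subsample Estimator

Choose numbers $\nu_i>0$, and put $\ell=\sum_i\nu_i$. The subsample has two independent parts.

- Stack $N$ on top of $(\lambda D_q)^{1/2}$. Draw a set of $K'$ rows with probability proportional to its squared determinant. Let $R_i^V=1$ if data row $i$ is drawn, and $R_i^V=0$ otherwise.
- Draw independent counts $R_i^P\sim\mathrm{Poisson}(\nu_i)$.

Let $R=R^V+R^P$. Then $ER_i=\pi_i:=\nu_i+h_i$, and the expected subsample size is $L=\ell+d$. The estimator is $\widetilde\beta(t)=N(t)^T\widetilde c$, where $\widetilde c$ minimizes
$$\sum_{i=1}^n\frac{R_i}{\nu_i}(y_i-N_i^Tc)^2+\lambda c^TD_qc. \tag{2}$$
Let $\Pi=\operatorname{diag}(\pi)$ and $M=(S_{ij}^2)$. By Lemma 1 below, the covariance matrix of $R$ is
$$\Sigma=\Pi-M .$$

The following assumptions involve one number $B\ge1$.

**Assumption 1.**

(i) $\|Nu\|_{n,8}\le B(u^THu/n)^{1/2}$ for all $u\in\mathbb R^{K'}$.

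(ii) $0<\|a(t)\|_{n,8}\|e\|_{n,8}\le B\|a(t)e\|_{n,1}$ at the point $t$ considered.

**Assumption 2.** $\ell\ge2$, and $\nu_i\ge\underline\nu_i:=B^{-1}(\ell/n+h_i)$ for all $i$.

**Remark 2.** Assumption 1 compares empirical moments. It needs no independence between curves, no homoscedasticity and no correct model. Some such condition is necessary. If $\lambda=0$ and each $N_i$ has one nonzero coordinate, a typical coefficient depends on only about $L/d$ sampled curves. Assumption 2 is a floor on the sampling probabilities.

From now on, $C$, $1/c$ and the constants in $O(\cdot)$ are at most $(2B)^{C_0}$, for an absolute constant $C_0$.

**Theorem 1.** *Under Assumptions 1 and 2, $E\widetilde\beta(t)=\widehat\beta(t)$. With $a=a(t)$, put*
$$\sigma^2(t)=(a^2)^T\Sigma^{-1}e^2+2(ae)^T(\Sigma^{-1}-\Pi^{-1})(ae). \tag{3}$$
*Let $Z$ be standard normal. For every 1-Lipschitz function $\varphi$ with $|\varphi|\le1$,*
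$$\left|E\varphi\left(\frac{\widetilde\beta(t)-\widehat\beta(t)}{\sigma(t)}\right)-E\varphi(Z)\right|\le CL^{-1/2}. \tag{4}$$
*Moreover, $1\le\sigma^2(t)/\sigma_0^2(t)\le1+C(d/L)^{1/2}$.*

**Remark 3.** The choice $\nu_i=\ell(1/n+h_i/d)/2$ satisfies Assumption 2 with $B=2\max(1,d/\ell)$. Suppose Assumption 1 holds with a fixed constant. Then (4) gives asymptotic normality whenever $L\to\infty$ and $L-d\ge d^{1-c_0}$, for a small absolute constant $c_0>0$.

The threshold $d$ cannot be lowered. Consider any weighted penalized fit whose weights do not depend on $y$ and which is unbiased for $\widehat c$ for every $y$. Its smoother matrix has expectation $S$. The trace of that matrix is at most the number of sampled curves, so $L\ge d$.

### 3.2. Optimal Subsampling Probabilities

As in LYC, we define $\mathrm{IMSE}(\nu)=\int\sigma^2(t)\,dt$. Fix $\ell$, and let $\mathcal D$ be the set of designs with $\sum_i\nu_i=\ell$ that satisfy Assumption 2. We suppose that it is not empty. Put
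$$\rho_i=\int a_i(t)^2dt,\qquad Q=\int H^{-1/2}N(t)N(t)^TH^{-1/2}dt,\qquad \eta=\frac{\|Q\|_F}{\sum_i\rho_i},$$
and define $\Phi(\nu)=\rho^T\Sigma^{-1}e^2$. The ratio $\eta$ is small when many directions contribute to the IMSE.

**Theorem 2.** *Suppose Assumption 1 holds for all $t$. Then, for all $\nu\in\mathcal D$,*
$$\Phi(\nu)\le\mathrm{IMSE}(\nu)\le(1+C\eta)\Phi(\nu).$$
*The function $\Phi$ is convex. A design $\nu\in\mathcal D$ minimizes it if and only if, for some $\mu>0$,*
$$\pi_i=\max\{\underline\nu_i+h_i,\ \mu(u_iw_i)^{1/2}\},\qquad i=1,\dots,n, \tag{5}$$
*where $u$ and $w$ solve*
$$u_i=e_i^2+\sum_j\frac{S_{ij}^2u_j}{\pi_j},\qquad w_i=\rho_i+\sum_j\frac{S_{ij}^2w_j}{\pi_j}.$$

**Remark 4.** Dropping the two sums gives the classical rule $\pi_i\propto|e_i|\rho_i^{1/2}$, and FLoS further replaces $\rho_i^{1/2}$ by $|N_i|$. The sum in $u_i$ approximates the variance of the $i$th fitted value. A curve with zero full data residual still has a nonzero residual under the subsample fit, so it should still be sampled.

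> **Algorithm 1. Volume-augmented FLoS**
>
> - **Step 1:** Compute the vectors $N_i$.
> - **Step 2:** Obtain a pilot estimate $c^0$ and its residuals $e^0=y-Nc^0$.
> - **Step 3:** Choose $\breve\nu\in\mathcal D$ to minimize $\rho^T\Sigma^{-1}(e^0)^2$.
> - **Step 4:** Draw $R$ with this design and minimize (2). Call the result $\breve\beta(t)$.

Step 3 is a benchmark, and any cheaper rule satisfying Assumption 2 is covered by Theorem 1. Leverages can be approximated within a constant factor in time $O(nK\log n)$ plus a polynomial in $K$ (Drineas et al., 2012). A volume sample can be drawn in time of the same form (Dereziński, Warmuth and Hsu, 2022).

### 3.3. Asymptotic Results of $\breve\beta(t)$

**Theorem 3.** *Suppose Assumption 1 holds for all $t$. Conditionally on the pilot, however inaccurate, $\breve\beta(t)$ satisfies Theorem 1. If also $\chi:=|H^{1/2}(c^0-\widehat c)|/|e|\le c$, then*
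$$\mathrm{IMSE}(\breve\nu)\le(1+C\eta)(1+C\chi)\min_{\nu\in\mathcal D}\mathrm{IMSE}(\nu).$$

## 4. Gaussian Functional Predictors

The optimum has a closed form when quadratic forms of the curves concentrate. Write $z_i=H^{-1/2}N_i$, and let $m(g)=n^{-1}\sum_ig_i$.

**Assumption 3.** For every symmetric matrix $W$,
$$\sum_i\Big(z_i^TWz_i-n^{-1}\sum_jz_j^TWz_j\Big)^2\le B\|W\|_F^2/n.$$

**Proposition 1.** *Let the curves be i.i.d. centered Gaussian processes in $L^2[0,1]$, with $EN_1N_1^T$ nonsingular. Let the errors be i.i.d., centered and independent of the curves, with $0<E\varepsilon_1^8<\infty$. Suppose $K=O(n^{1/4})$, and that some $c^*$ satisfies $\int\{\beta(t)-N(t)^Tc^*\}^2dt\to0$ and $\lambda c^{*T}D_qc^*=o(n)$. Then Assumption 1, for all $t$ simultaneously, and Assumption 3 hold with $B=O_p(1)$.*

**Theorem 4.** *Suppose Assumption 1 holds for all $t$, Assumption 3 holds, and $L\ge C$. Put $\gamma=\operatorname{tr}(S^2)/L$ and $g=n\pi/L$. Uniformly over $\mathcal D$,*
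$$\Phi(\nu)=\{1+O(\eta+L^{-1/2})\}\frac{n\sum_i\rho_i}{\operatorname{tr}(S^2)}\,s^2(g),\qquad s^2(g)=\frac{\gamma\,m(e^2/g)}{1-\gamma\,m(1/g)}.$$
*Every design in $\mathcal D$ has $s(g)\ge s_*$, where $s_*$ is the unique positive root of*
$$s=\gamma^{1/2}\,m\{(e^2+s^2)^{1/2}\}.$$
*Equality holds for $\pi_i\propto(e_i^2+s_*^2)^{1/2}$, whenever this design belongs to $\mathcal D$.*

**Remark 5.** The last design has $\pi_i\ge\gamma^{1/2}L/n$. Suppose that $\lambda=0$, $\max_ih_i\sim d/n$ and $d/L\to\gamma\in(0,1)$. Then it satisfies Assumption 2 for a fixed $B$, because $\gamma^{1/2}>\gamma$. The factor $|N_i|$ of FLoS does not appear in it.

For standard normal residuals and $\gamma=1/4$, we have $s_*^2\approx0.25$, against $1/3$ for $g\equiv1$. The first-order formula (1) would predict an optimum of $2\gamma/\pi\approx0.16$.

**Remark 6.** For Brownian curves, equally spaced knots and $\lambda=0$, we have $\eta=O_p(K^{-1/2})$. To see this, consider the covariance operator compressed to the spline space. Its $j$th eigenvalue is $O(j^{-2})$ by interlacing, and is at least a multiple of $K^{-2}$ by Markov's polynomial inequality. Hence $\eta^2\le\|Q\|/\operatorname{tr}Q=O_p(1/K)$.

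## 5. Conclusions and Discussion

Adding a volume sample extends the FLoS limit theorem to subsample sizes just above the degrees of freedom. In this range both the variance and the optimal probabilities change, and we have determined them.

Some limitations remain. The theorem concerns the augmented scheme, not purely independent draws, and $\lambda$ is fixed before sampling. The eighth-moment condition is probably stronger than necessary. Theorem 3 attains the optimum only when $\chi\to0$, which for a uniform pilot typically requires many more than $d$ curves. We report no simulations, and the functional generalized linear model is left for future work.

## Appendix: Proofs

### A.1. Normalization and the Sampling Law

For $g\in\mathbb R^n$, put
$$\langle g\rangle=\ell^{-1}\sum_i\nu_ig_i,\qquad \|g\|_r=\langle|g|^r\rangle^{1/r},\qquad g_i^\circ=(\ell/\nu_i)^{1/2}g_i.$$
Assumption 2 gives $L\le B\ell$ and $\|g^\circ\|_8\le Cn^{1/2}\|g\|_{n,8}$. Define
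$$\xi_i=(\ell/\nu_i)^{1/2}z_i,\qquad G=\langle\xi\xi^T\rangle,\qquad \Omega=I-G\succeq0,\qquad A(r)=\Omega+\ell^{-1}\sum_ir_i\xi_i\xi_i^T .$$
Write $A=A(R)$, $\Gamma=A^{-1}$ and $v_\xi=(v^T\xi_i)_{i\le n}$. Then
$$\|v_\xi\|_8\le C|v|,\qquad|\xi_i|^2\le B\ell,\qquad\operatorname{tr}G=d\le B\ell. \tag{A1}$$
Also $|\langle\xi g\rangle|\le\|g\|_2$, because $G\preceq I$.

For $\alpha\in\mathbb R^n$, define
$$b^\alpha=\ell^{-1}\sum_iR_i\xi_i\alpha_i-\langle\xi\alpha\rangle,\qquad\delta^\alpha=\Gamma b^\alpha,\qquad\widetilde\alpha=\alpha-(\delta^\alpha)_\xi,\qquad F(v,\alpha)=\ell^{1/2}v^T\delta^\alpha .$$
For $\alpha=v_\xi$, we have $b^\alpha=(A-I)v$, and so $\widetilde v_\xi=(\Gamma v)_\xi$. Since $N^Te=\lambda D_q\widehat c$, the choice $v=H^{-1/2}N(t)$ gives
$$v_\xi=a^\circ,\qquad F(v,e^\circ)=\ell^{1/2}\{\widetilde\beta(t)-\widehat\beta(t)\}.$$

The row sums of $M$ are $(S^2)_{ii}\le h_i$. Hence
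$$0\preceq M\preceq\operatorname{diag}(h)\preceq\theta\Pi,\qquad\theta=B/(1+B). \tag{A2}$$
Let $\bar\kappa_i=\nu_i/\pi_i\in[1-\theta,1]$, and define the operator
$$(\mathcal Mg)_i=\ell^{-1}\langle(\xi_i^T\xi)^2\bar\kappa g\rangle .$$
It is $M\Pi^{-1}$ conjugated by $\operatorname{diag}(\ell/\nu_i)$. It is self-adjoint for the inner product $\langle\bar\kappa gg'\rangle$, with spectrum in $[0,\theta]$. So $\mathcal R=(I-\mathcal M)^{-1}$ has norm at most $C$ for $\|\cdot\|_2$. In this notation, (3) reads $\ell\sigma^2(t)=\varsigma^2(a^\circ,e^\circ)$, where
$$\varsigma^2(g,\alpha)=\langle\bar\kappa g^2\,\mathcal R(\alpha^2)\rangle+2\langle\bar\kappa g\alpha\,(\mathcal R-I)(g\alpha)\rangle .$$

The matrix $\Sigma^{-1}-\Pi^{-1}=\sum_{k\ge1}\Pi^{-1}(M\Pi^{-1})^k$ is positive semidefinite and has nonnegative entries. By this, the Cauchy–Schwarz inequality and Assumption 1(ii),
$$\ell\sigma^2\ge\ell\sigma_0^2\ge\frac{\ell}{L}\Big(\sum_i|a_ie_i|\Big)^2\ge cn^2\|a\|_{n,8}^2\|e\|_{n,8}^2\ge c\|a^\circ\|_8^2\|e^\circ\|_8^2. \tag{A3}$$

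The first lemma is the Poisson form of the known decomposition of rescaled volume sampling.

**Lemma 1.** *Let $\Omega_0\succeq0$, and let $H_0=\Omega_0+\sum_i\mu_iu_iu_i^T$ be invertible. Reweight independent $\mathrm{Poisson}(\mu_i)$ counts $r_i$ by the density $\det(\Omega_0+\sum_ir_iu_iu_i^T)/\det H_0$. The resulting law is that of the sum of the original Poisson counts and an independent 0–1 vector with generating function*
$$\det\Big(\Omega_0+\sum_iw_i\mu_iu_iu_i^T\Big)\Big/\det H_0.$$
*Its covariance matrix is the diagonal matrix of its means minus $(\mathcal K_{ij}^2)$, where $\mathcal K_{ij}=(\mu_i\mu_j)^{1/2}u_i^TH_0^{-1}u_j$.*

*Proof.* Multiplying the Poisson probabilities by $\prod_iw_i^{r_i}$ changes the means to $w_i\mu_i$ and produces the factor $\exp\{\sum_i\mu_i(w_i-1)\}$. The determinant is affine in each $r_i$, so its expectation is its value at the means. This gives the generating function. Its second factor equals $\det\{I+\operatorname{diag}(w-1)\mathcal K\}$, and expanding to second order gives the covariance. ∎

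By the Cauchy–Binet formula, $R^V$ has this generating function with $\Omega_0=\Omega$, $\mu=\nu$ and $u_i=\ell^{-1/2}\xi_i$. Thus $R$ has density $\det A(r)$ with respect to the $\mathrm{Poisson}(\nu)$ law. In particular, $A$ is almost surely invertible.

### A.2. The Smallest Eigenvalue

We use one half of the Poisson sample to bound the number of weak directions. We repair those directions with the other half, by a truncation argument in the style of Koltchinskii and Mendelson (2015).

**Lemma 2.** $P(\|\Gamma\|>C)\le Ce^{-c\ell}$.

*Proof.* Write $R^P=R^1+R^2$, with independ $\mathrm{Poisson}(\nu/2)$ parts. Let $A_1=A(R^V+R^1)$ and $A_*=\Omega+2(A_1-\Omega)\preceq2A_1$. Apply Lemma 1 with $\mu=\nu/2$ and $u_i=(2/\ell)^{1/2}\xi_i$. For $x>0$, it gives
$$E\det(I+xA_*^{-1}G)\le\det(I+xG)\le e^{xd}.$$
For $\Lambda\ge1$, put $W=G+\Lambda A_1\succeq I$. Since $y/(1+y)\le\log(1+y)$,
$$k:=\operatorname{tr}(GW^{-1})\le\log\det(I+2\Lambda^{-1}A_*^{-1}G).$$
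Fix $c_1\in(0,1)$, and take $\Lambda=4B/c_1$. By Markov's inequality, $k\le c_1\ell$ with probability at least $1-e^{-c_1\ell/2}$. Condition on such an $A_1$.

Except with probability $e^{-c\ell}$, the sample $R^2$ contains at least $n_2=\lceil\ell/4\rceil$ draws. Its draws are i.i.d. from $\nu/\ell$, and we write $\langle\cdot\rangle_2$ for the average over the first $n_2$.

If $v^TWv=1$, then $|v|\le1$, so $\langle v_\xi^4\rangle\le C_1$ by (A1). Let $\psi(x)=\min(x^2,m_0)$, with $m_0=2C_1$. Since $x^2-\psi(x)\le x^4/(4m_0)$, we get $\langle\psi(v_\xi)\rangle\ge v^TGv-1/8$.

The function $\psi$ is $2m_0^{1/2}$-Lipschitz. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991) give
$$E\sup_{v^TWv=1}\{\langle\psi(v_\xi)\rangle-\langle\psi(v_\xi)\rangle_2\}\le4(m_0k/n_2)^{1/2}\le1/8,$$
when $c_1=1/(4096m_0)$. By the bounded differences inequality, the supremum exceeds $3/8$ with probability at most $e^{-c\ell}$. Otherwise,
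$$4(A-A_1)\succeq\langle\xi\xi^T\rangle_2\succeq G-W/2=(G-\Lambda A_1)/2 .$$
So $G\preceq(8+\Lambda)A$. Adding $\Omega\preceq A$ gives $I\preceq(9+\Lambda)A$. ∎

### A.3. A Stein Identity

In this subsection we also assume
$$\Omega\succeq\ell^{-2}I. \tag{A4}$$
This condition is removed in Section A.4. Under it, $\|\Gamma\|\le\ell^2$ for every value of $R$. By Lemma 2, each fixed moment of $\|\Gamma\|$ is then at most $C$. We write $\Xi$ for any quantity $C(1+\|\Gamma\|)^{j}$ with $j$ an absolute constant.

Let $\tau_k=\xi_k^T\Gamma\xi_k/\ell\le\Xi$ and $\kappa_k=1/(1+\tau_k)$. Put $\Delta_k\phi=\phi(R+1_k)-\phi(R)$. Inside $\langle\cdot\rangle$, the index of $\Delta$ is averaged with the other indices. The Sherman–Morrison formula gives
$$\Delta_k\Gamma=-\ell^{-1}\kappa_k\Gamma\xi_k\xi_k^T\Gamma,\qquad\Delta_k\delta^\alpha=\ell^{-1}\kappa_k\widetilde\alpha_k\Gamma\xi_k,\qquad\widetilde\alpha_k(R+1_k)=\kappa_k\widetilde\alpha_k. \tag{A5}$$
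Since $\det A(R+1_k)=(1+\tau_k)\det A$, Lemma 1 gives the Georgii–Nguyen–Zessin formula
$$E\sum_kR_k\phi_k(R)=E\sum_k\nu_k(1+\tau_k)\phi_k(R+1_k). \tag{A6}$$

**Lemma 3.** *For every $\phi$ of polynomial growth in $R$,*
$$E\{F(v,\alpha)\phi\}=\ell^{1/2}E\langle v_\xi\,\widetilde\alpha\,\Delta\phi\rangle, \tag{A7}$$
$$\operatorname{Var}\phi\le\ell\,E\langle(1+\tau)(\Delta\phi)^2\rangle. \tag{A8}$$

*Proof.* The definition of $\delta^\alpha$ implies
$$\ell^{-1}\sum_kR_k\xi_k\widetilde\alpha_k=\langle\xi\alpha\rangle+\Omega\delta^\alpha=\langle\xi\widetilde\alpha\rangle+\delta^\alpha .$$
Multiply by $\phi$ and apply (A6) to the left side. By (A5), the factor $1+\tau_k$ cancels, and the expectation is $E\langle\xi\widetilde\alpha(\phi+\Delta\phi)\rangle$. Hence $E(\delta^\alpha\phi)=E\langle\xi\widetilde\alpha\Delta\phi\rangle$, which is (A7).

For (A8) we use the localization argument of Chen and Eldan (2022). By clipping, we may take $\phi$ bounded. Give the sampled points independent uniform marks in $[0,1]$, and let $R^{(s)}$ count those with marks at most $s$. A subscript $s$ denotes conditioning on the process up to time $s$.

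Conditionally, $R'=R-R^{(s)}$ has the form in Lemma 1, with $\Omega_0=A(R^{(s)})$ and $\mu=(1-s)\nu$. Therefore $\operatorname{Cov}_s(R')\preceq\operatorname{diag}(m)$, where $m=E_sR'$. By the Cauchy–Schwarz inequality, this implies
$$\sum_k\operatorname{Cov}_s(\phi,R_k')^2/m_k\le\operatorname{Var}_s\phi.$$
Coordinate $k$ of $R^{(s)}$ jumps at rate $m_k/(1-s)$. By Bayes' formula, the martingale $E_s\phi$ then jumps by $\operatorname{Cov}_s(\phi,R'_k)/m_k$. So $V(s)=E\operatorname{Var}_s\phi$ satisfies $V'\ge-V/(1-s)$, and $V(s)/(1-s)$ is nondecreasing. Consequently,
$$\operatorname{Var}\phi\le\lim_{s\uparrow1}\frac{E\{\phi(R)-\phi(R^{(s)})\}^2}{1-s}=E\sum_kR_k\{\phi(R)-\phi(R-1_k)\}^2 .$$
Now apply (A6). ∎

**Lemma 4.** *Let $g$ and $\alpha^1,\alpha^2,\dots$ be fixed vectors with $\|\cdot\|_8\le1$.*

*(i) Any product of $\Xi$ and at most six factors $\|\widetilde\alpha^j\|_8$ or $|\delta^{\alpha^j}|$ has expectation at most $C$.*

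*(ii) $\operatorname{Var}\langle\kappa g\,\widetilde\alpha^1\widetilde\alpha^2\widetilde\alpha^3\rangle\le C/\ell$.*

*Proof.* (i) Put $\|\alpha\|_R^2=\ell^{-1}\sum_iR_i\alpha_i^2$. The Cauchy–Schwarz inequality gives
$$|\delta^\alpha|\le\|\Gamma\|^{1/2}\|\alpha\|_R+\|\Gamma\|\|\alpha\|_2,$$
and (A1) gives $\|\widetilde\alpha\|_8\le\|\alpha\|_8+C|\delta^\alpha|$.

Let $n_R=\sum_iR_i$. Lemma 1 gives $Ew^{n_R}\le e^{L(w-1)}$ for $w\ge1$, so $E(1+n_R)^6\le C\ell^6$. By Hölder's inequality and (A6),
$$E\|\alpha\|_R^8\le\ell^{-4}E\Big(n_R^3\sum_iR_i\alpha_i^8\Big)\le\ell^{-3}E\{(1+n_R)^3\Xi\}\|\alpha\|_8^8\le C.$$
Another application of Hölder's inequality proves (i).

(ii) Call the average $T$, and put $\gamma^k=(\Gamma\xi_k)_\xi$. By (A1) and (A5),
$$\|\gamma^k\|_8\le\Xi\ell^{1/2},\qquad\Delta_k\widetilde\alpha=-\ell^{-1}\kappa_k\widetilde\alpha_k\gamma^k,\qquad\|\Delta_k\kappa\|_4\le\ell^{-2}\|\gamma^k\|_8^2\le\Xi/\ell .$$
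Expand $\Delta_kT$. Consider first a term containing $\Delta_k\kappa$, or at least two factors $\Delta_k\widetilde\alpha^j$. By Hölder's inequality, it is at most
$$\Xi\ell^{-1}\prod_{j=1}^3\big(\|\widetilde\alpha^j\|_8+|\widetilde\alpha^j_k|\big).$$
The three remaining terms have the form $-\ell^{-1}\kappa_k\widetilde\alpha^1_k\,\xi_k^T\Gamma b$, where $b=\langle\xi\kappa g\widetilde\alpha^2\widetilde\alpha^3\rangle$. Here $|b|\le\|\widetilde\alpha^2\|_8\|\widetilde\alpha^3\|_8$.

Take the norm $\|\cdot\|_2$ in $k$, using (A1) for $\xi_k^T\Gamma b$. This gives $\|\Delta T\|_2\le\Xi\ell^{-1}\prod_j\|\widetilde\alpha^j\|_8$. Now use (A8) and (i). ∎

**Lemma 5.** *If $\|v_\xi\|_8\le1$ and $\|\alpha\|_8\le1$, then $EF(v,\alpha)^2=\varsigma^2(v_\xi,\alpha)+O(\ell^{-1/2})$.*

*Proof.* All vectors below have $\|\cdot\|_8\le C$, and the preceding bounds extend to them by scaling.

*Step 1: moments of $F$.* Write $F_j=F(v,\alpha^j)$ and $T_{jk}=\langle\kappa v_\xi\widetilde v_\xi\widetilde\alpha^j\widetilde\alpha^k\rangle$. By (A5), $\Delta F_j=\ell^{-1/2}\kappa\widetilde v_\xi\widetilde\alpha^j$. Then (A7) and Lemma 4 give $EF_j=0$ and $EF_1F_2=ET_{12}=O(1)$. They also give
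$$EF_1F_2F_3=E(T_{12}F_3+T_{13}F_2)+\ell^{-1/2}E\langle\kappa^2v_\xi\widetilde v_\xi^2\widetilde\alpha^1\widetilde\alpha^2\widetilde\alpha^3\rangle=O(\ell^{-1/2}).$$
The last step uses that the $F_j$ are centered and that $\operatorname{Var}T_{jk}\le C/\ell$.

*Step 2: a single observation.* Let $v^i=\ell^{-1/2}\xi_i$, so that $|v^i|^2\le B$. Then
$$\widetilde\alpha_i=\alpha_i-F(v^i,\alpha),\qquad\tau_i-h_i/\nu_i=-\ell^{-1/2}F(v^i,v^i_\xi).$$
By Step 1, the following hold uniformly in $i$:

- $E(\kappa_i-\bar\kappa_i)^2\le C/\ell$;
- the covariances $V_i^{\alpha,\alpha'}=\operatorname{Cov}(\widetilde\alpha_i,\widetilde\alpha_i')$ are $O(1)$;
- the mixed third central moments of the $\widetilde\alpha_i$ are $O(\ell^{-1/2})$.

In $ET_{12}$, replace $\kappa$ by $\bar\kappa$. By the Cauchy–Schwarz inequality and Lemma 4(i), this costs $O(\ell^{-1/2})$. Then expand the product of the three random factors. With $g=v_\xi$, we obtain
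$$EF(v,\alpha)F(v,\alpha')=\big\langle\bar\kappa\{g^2(\alpha\alpha'+V^{\alpha,\alpha'})+g\alpha V^{g,\alpha'}+g\alpha'V^{g,\alpha}\}\big\rangle+O(\ell^{-1/2}). \tag{A9}$$

*Step 3: solving for $V$.* Take $v=v^i$ in (A9). The left side is $V_i^{\alpha,\alpha'}$, and the first term on the right is $\{\mathcal M(\alpha\alpha'+V^{\alpha,\alpha'})\}_i$.

The map $v\mapsto V_k^{v_\xi,\alpha'}$ is linear and bounded by $C|v|$. So it equals $v^Tf_k$ for some vector $f_k$ with $|f_k|\le C$. The second term is therefore $v^{iT}Uv^i$, where $U=\langle\bar\kappa\alpha\,\xi f^T\rangle$.

Applying $|\langle\xi g\rangle|\le\|g\|_2$ to each column gives $\|U\|_F^2\le\langle\alpha^2|f|^2\rangle\le C$. The mean square of the second term over $i$ is then at most
$$B\ell^{-1}\langle|U\xi|^2\rangle\le C/\ell.$$
The third term is handled in the same way. Since $\mathcal R$ is bounded, we conclude that
$$\|V^{\alpha,\alpha'}-(\mathcal R-I)(\alpha\alpha')\|_2\le C\ell^{-1/2}.$$
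Substituting this into (A9), with $\alpha'=\alpha$, proves the lemma. ∎

### A.4. Proof of Theorem 1

*Unbiasedness.* Let $b=b^{e^\circ}$. We have $v^T\operatorname{adj}(A)b=\det(A+bv^T)-\det A$, which is affine in each $R_i$. Its mean under the Poisson law is its value at $R=\nu$, where $b=0$.

Also $\langle\xi e^\circ\rangle=\Omega H^{1/2}\widehat c$, so $b$ lies in the range of $A$. Hence $\operatorname{adj}(A)b=0$ whenever $A$ is singular. Lemma 1 now gives $E\delta^{e^\circ}=0$.

*Normal approximation under (A4).* Scale $v$ and $\alpha=e^\circ$ so that $\|v_\xi\|_8=\|\alpha\|_8=1$. Put $F=F(v,\alpha)$ and $\varsigma=\varsigma(v_\xi,\alpha)$. By (A3), $\varsigma\ge c$.

The equation $f'(x)-xf(x)=\varphi(x)-E\varphi(Z)$ has a solution with $|f'|\le1$ and $|f''|\le2$ (Chen et al., 2011, Lemma 2.4). Apply (A7) to $\phi=f(F/\varsigma)$ and use Taylor's formula. With $T=\langle\kappa v_\xi\widetilde v_\xi\widetilde\alpha^2\rangle$, we get
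$$|E\varphi(F/\varsigma)-E\varphi(Z)|\le\frac{E|T-\varsigma^2|}{\varsigma^2}+\frac{E\langle|v_\xi|\,\widetilde v_\xi^2\,|\widetilde\alpha|^3\rangle}{\varsigma^3\ell^{1/2}}. \tag{A10}$$
Since $ET=EF^2$, Lemmas 4 and 5 bound the right side by $C\ell^{-1/2}$.

*Removing (A4).* Let $\omega=\ell^{-2}$. Replace $\xi$ by $\xi'=(1-\omega)^{1/2}\xi$ and $v$ by $v'=(1-\omega)^{-1/2}v$, leaving $\nu$ and $\alpha$ unchanged. The new system satisfies (A1), (A2) and (A4), and has the same $v_\xi$.

The quantities $\bar\kappa$, $\mathcal M$ and $\mathcal R$ change by $O(\omega)$, so $\varsigma'^2=\varsigma^2+O(\omega)$. Thus (A10), with the original $\varsigma$, gives the bound $C\ell^{-1/2}$ for $F'/\varsigma$.

By its generating function, the new count vector $R'$ is obtained by deleting each point of $R^V$ independently with probability $\omega$. Hence $P(R'\ne R)\le\omega d\le B/\ell$.

On $\{R'=R\}$, we have $A'=(1-\omega)A+\omega I$. Using $(A-I)v=b^{v_\xi}$,
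$$F'-F=\ell^{1/2}\omega\,(A'^{-1}b^{v_\xi})^T\{(1-\omega)I+\omega\Gamma\}(A'^{-1}b^{\alpha}).$$
The two outer vectors equal $(1-\omega)^{-1/2}$ times the corresponding vectors $\delta'$. By Lemma 4(i), the expectation of $|F'-F|$ over $\{R'=R,\ \|\Gamma\|\le C\}$ is $O(\ell^{-3/2})$. By Lemma 2, the complement of this event has probability $O(1/\ell)$. Since $\varphi$ is bounded and Lipschitz, (4) follows.

*Comparison with (1).* The lower bound is in (A3). Bounding $\mathcal M$ by its Hilbert–Schmidt norm and using (A1),
$$\|\mathcal M\|\le C\ell^{-1}\langle|\xi|^4\rangle^{1/2}\le C(d/\ell)^{1/2}.$$
Thus $\ell(\sigma^2-\sigma_0^2)\le C(d/\ell)^{1/2}\|a^\circ\|_8^2\|e^\circ\|_8^2$, and (A3) gives the upper bound. ∎

### A.5. Proofs of Theorems 2–4

*Proof of Theorem 2.* The first term of (3) integrates to $\Phi$, and the second is nonnegative. Integrating (A3), and using $\Phi\ge\int\sigma_0^2(t)\,dt$, gives
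$$\ell\Phi\ge cn\|e\|_{n,8}^2\sum_i\rho_i. \tag{A11}$$
We have $\mathcal R-I\preceq\mathcal M/(1-\theta)$ and $\int a_i^\circ(t)a_j^\circ(t)\,dt=\xi_i^TQ\xi_j$. Therefore
$$\ell(\mathrm{IMSE}-\Phi)\le C\ell^{-1}\sum_{i,j}\frac{\nu_i\nu_j}{\ell^2}|e_i^\circ e_j^\circ|(\xi_i^T\xi_j)^2|\xi_i^TQ\xi_j| .$$
For fixed $j$, apply Hölder's inequality and (A1) in $i$, and then use $|\xi_j|^2\le B\ell$. The right side is at most
$$C\|e^\circ\|_4\langle|e^\circ||Q\xi|\rangle\le Cn\|e\|_{n,8}^2\|Q\|_F.$$
With (A11), this proves the first claim.

Next, $\Phi=\sum_{k\ge0}\rho^T\Pi^{-1}(M\Pi^{-1})^ke^2$. This is a nonnegative combination of products of the numbers $1/\pi_i$. Each such product is log-convex, so $\Phi$ is convex.

We have $u=\Pi\Sigma^{-1}e^2$ and $w=\Pi\Sigma^{-1}\rho$, so $\partial\Phi/\partial\nu_i=-u_iw_i/\pi_i^2$. At least one of these derivatives is negative. The Karush–Kuhn–Tucker conditions say that $u_iw_i/\pi_i^2\le\mu^{-2}$, with equality when $\nu_i>\underline\nu_i$. This is (5). ∎

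*Proof of Theorem 3.* Given the pilot, $\breve\nu$ is a fixed element of $\mathcal D$, so Theorem 1 applies. By (A2), $\|\Sigma^{-1}\|\le Cn/\ell$ on $\mathcal D$.

Assumption 1(ii) implies $\|a(t)\|_{n,8}\le B\|a(t)\|_{n,2}$. Minkowski's inequality then gives $|\rho|\le Cn^{-1/2}\sum_i\rho_i$. Assumption 1(i) gives $\|e^0-e\|_{n,4}\le B\chi\|e\|_{n,2}$, and hence $|(e^0)^2-e^2|\le Cn^{1/2}\chi\|e\|_{n,8}^2$.

Together with (A11), these bounds show that $|\rho^T\Sigma^{-1}(e^0)^2-\Phi|\le C\chi\Phi$ on $\mathcal D$. Thus $\Phi(\breve\nu)\le(1+C\chi)\min\Phi$, and Theorem 2 completes the proof. ∎

*Proof of Theorem 4.* Let $Y$ have rows $\operatorname{vec}(z_iz_i^T)^T$, so that $M=YY^T$. Replace each row by the average row to obtain $Y_1$. Then
$$M_0=Y_1Y_1^T=\operatorname{tr}(S^2)\mathbf 1\mathbf 1^T/n^2,$$
and Assumption 3 gives $\|Y-Y_1\|^2\le B/n$. Hence $\|M-M_0\|\le CL^{1/2}/n$.

Since $\|\Pi^{-1}\|\le Cn/L$, it follows from (A2) that $\Sigma_0=\Pi-M_0$ is positive definite for $L\ge C$. It also follows that $\|\Sigma^{-1}-\Sigma_0^{-1}\|\le CnL^{-3/2}$.

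Assumption 3 with $W=Q$ gives $|\rho-m(\rho)\mathbf 1|\le Cn^{-1/2}\|Q\|_F$. So $\Phi_0=m(\rho)\mathbf 1^T\Sigma_0^{-1}e^2$ satisfies
$$|\Phi-\Phi_0|\le C(\eta+L^{-1/2})\frac nL\|e\|_{n,4}^2\sum_i\rho_i .$$
The Sherman–Morrison formula gives $\Phi_0=n\sum_i\rho_i\,s^2(g)/\operatorname{tr}(S^2)$. This is at least $(n/L)\,m(|e|)^2\sum_i\rho_i$. Assumption 1(ii) and interpolation give $\|e\|_{n,4}\le Cm(|e|)$, which proves the expansion.

Finally, $m(g)=1$, so $s=s(g)$ satisfies
$$s^2=\gamma\,m\{(e^2+s^2)/g\}\ge\gamma\,[m\{(e^2+s^2)^{1/2}\}]^2 .$$
The function $s\mapsto\gamma^{1/2}m\{(1+e^2/s^2)^{1/2}\}$ decreases strictly from $\infty$ to $\gamma^{1/2}<1$. Hence $s_*$ is unique and $s\ge s_*$. Substituting $g\propto(e^2+s_*^2)^{1/2}$ gives equality. ∎

### A.6. Proof of Proposition 1

Write $N_i=G_0^{1/2}\zeta_i$, where $G_0=EN_1N_1^T$ and the $\zeta_i$ are standard normal. With probability tending to one, $nG_0/2\preceq N^TN\preceq2nG_0$. Chevet's inequality (Vershynin, 2018) gives
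$$E\sup_{|u|=1}\Big(\sum_i|u^T\zeta_i|^8\Big)^{1/8}=O(K'^{1/2}+n^{1/8})=O(n^{1/8}).$$
Hence $\|Nu\|_{n,8}\le O_p(1)\|Nu\|_{n,2}$ uniformly in $u$. This proves Assumption 1(i).

Let $r=y-Nc^*-\varepsilon$, so that $\|r\|_{n,8}=o_p(1)$. The normal equations give
$$|H^{1/2}(\widehat c-c^*)|\le|H^{-1/2}N^T\varepsilon|+|r|+(\lambda c^{*T}D_qc^*)^{1/2}=o_p(n^{1/2}).$$
Therefore $\|e-\varepsilon\|_{n,8}=o_p(1)$.

With probability tending to one, a fixed positive fraction of the $|\varepsilon_i|$ exceed a fixed positive number. This index set is independent of the curves, so the Gram matrix of its rows dominates a multiple of $nG_0$. It follows that $\|(Nu)\varepsilon\|_{n,2}$, and then $\|(Nu)e\|_{n,2}$, is at least a multiple of $\|Nu\|_{n,2}$, uniformly in $u$. The inequality $\|g\|_{n,2}^3\le\|g\|_{n,1}\|g\|_{n,4}^2$ now gives Assumption 1(ii) for all $t$.

For Assumption 3, write $z_i^TWz_i=n^{-1}\zeta_i^TW'\zeta_i$. With probability tending to one, $\|W'\|_F\le2\|W\|_F$ for all $W$. The sum in that assumption is at most $n^{-1}\|W'\|_F^2$ times the norm of the empirical second moment matrix of $\operatorname{vec}(\zeta_i\zeta_i^T-I)$. The expectation of that matrix has norm 2. Its deviation in Frobenius norm is $O_p(K'^2n^{-1/2})=O_p(1)$. ∎
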